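# Colouring Demands on a Tree: An O(log log n)-Approximation and Nearly Matching Conditional Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the problem of partitioning $n$ tasks on an edge-capacitated tree into the fewest feasible sets, or rounds. Each task has a path and a demand, and no bottleneck assumption is made. On a star, the problem is to partition a graph into demand matchings. For general trees we give a deterministic polynomial-time $O(\log\log n)$-approximation algorithm; the best earlier guarantee that we know of is $O(\log^2 n)$. We also show that no constant factor is achievable unless P = NP, and that no factor $o(\log\log n/\log\log\log n)$ is achievable unless NP $\subseteq$ DTIME$(n^{O(\log n)})$. Under the latter complexity assumption, the approximability of the problem is thus determined to within a factor $O(\log\log\log n)$.

## 1 Introduction

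A packing problem asks for one feasible set of large profit. Its colouring version asks to cover the ground set with few feasible sets. This is the natural question when every request must eventually be served and each feasible set occupies a time slot, a wavelength or a switch. We study how the colouring version behaves when the elements carry arbitrary demands.

Our starting point is the paper of Shepherd and Vetta [22] on *demand matchings*. These are sets of edges whose total demand at each node is within that node's capacity. Shepherd and Vetta raise the question of partitioning a graph into general demand matchings. They also observe that demand matching is the star case of unsplittable flow on a tree, provided that one drops the *no-bottleneck assumption* that every demand is at most every capacity. We take up their colouring question on arbitrary trees, where it is known as Round-UFP.

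We first review the earlier work. On a star with equal capacities, the problem is weighted edge colouring. This arises in the design of Clos networks and has been studied in detail [6, 8, 17, 12]. Elbassioni et al. [9] gave constant-factor approximations for paths and trees under the no-bottleneck assumption, and Kar, Khan and Wiese [16] improved the constants. Without that assumption, work has concentrated on paths [15], where the guarantee in [16] is $O(\log\log n)$.

For trees without the no-bottleneck assumption, the available results concern maximisation. Chekuri, Ene and Korula [4] gave an $O(\log n)$-approximation for finding a largest feasible set. Applied repeatedly, it yields an $O(\log^2 n)$-approximation for colouring, and we know of no better bound. Friggstad and Gao [11] showed that the maximisation LP has integrality gap $\Omega(\sqrt{\log n})$ even with all rank constraints. The hardness results that we know for colouring rule out only small constant factors, such as those inherited from bin packing and edge colouring.

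### 1.1 The Demand Colouring Problem

An instance $I$ consists of a tree $T$, a positive integer *capacity* $c_e$ for each edge, and $n$ *tasks*. Task $i$ has a path $P_i$ with at least one edge and a positive integer *demand* $d_i$. We assume that $d_i\le c_e$ for all $e\in P_i$, since otherwise there is no solution.

Let $N(e)$ be the set of tasks using $e$, and write $d(S)=\sum_{i\in S}d_i$. A set $S$ is *feasible* if $d(S\cap N(e))\le c_e$ for every $e$. A *colouring* is a partition of the tasks into feasible sets, and $\chi(I)$ is the least number of colours needed.

The *congestion* $\Delta=\max_e d(N(e))/c_e$ is a lower bound on $\chi(I)$. Two special cases show how good a bound it is.

(i) *Stars.* Colour the tasks greedily in order of decreasing demand. A colour that cannot accept the current task on an edge fills more than half of that edge. Each path has at most two edges, so $\lceil 4\Delta\rceil$ colours suffice.

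(ii) *Staircases* [3]. Take a path with capacities $2^n,\dots,2^1$. Let task $i$ have demand $2^i$ and run from the first edge to the edge of capacity $2^i$. Then $\Delta<2$ but $\chi(I)=n$.

So an algorithm for general trees needs a stronger lower bound than congestion.

### 1.2 An Overview of the Paper

In Section 2 we show that it is NP-hard to distinguish $\chi(I)\le 2t$ from $\chi(I)>t^2/4$, for any fixed multiple $t$ of 4. Letting $t$ grow gives hardness $\Omega(\log\log n/\log\log\log n)$ unless NP $\subseteq$ DTIME$(n^{O(\log n)})$. In Section 3 we introduce a linear relaxation with a variable for each pair of tasks, and use it to replace the capacity constraints by pairwise conflicts. In Section 4 we colour the resulting conflict graph and obtain the $O(\log\log n)$-approximation.

Several ingredients have precedents.

- Attaching fresh copies of an instance at the ends of "probes" goes back to Burling's graphs [2]. Chuzhoy and Naor [7] used recursive constructions for $\log\log n$ hardness in scheduling.
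- Lemma 1 is a relative of the results of Guruswami and Lee [13] on balanced hypergraph colourings. We prove the version we need by standard long-code decoding.
- Pair variables are as in Sherali and Adams [23].
- Grouping demands by scale is due to Kolliopoulos and Stein [18], and the bins of Section 3.2 follow Chekuri, Mydlarz and Shepherd [5]; see also Harb [14].
- Cutting a tree into pieces with few boundary points is a standard device, used for unsplittable flow by Martínez-Muñoz and Wiese [20].
- An $O(\log\log n)$ colouring bound for triangle-free graphs of Burling's type appears in [19].

## 2 Hardness Results

Throughout this section, $t$ is a positive multiple of 4, $q=t^t$, and $\varphi$ is a 3SAT formula of size $M\ge2$. We write $[t]=\{1,\dots,t\}$.

**Theorem 1.** *From $\varphi$ one can construct, in time $M^{t^{O(t)}}$, an instance $I$ such that $\chi(I)\le 2t$ if $\varphi$ is satisfiable and $\chi(I)>t^2/4$ otherwise.*

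The proof applies one operation $t$ times. Each application costs about one extra colour if $\varphi$ is satisfiable, and $t/4$ extra colours if it is not. The operation is built from a hypergraph, which we describe first.

### 2.1 Balanced Colourings of Hypergraphs

A *label cover* instance has two sets of variables $U$ and $W$, a label set $[L]$, and a collection of constraints. A constraint $f$ joins some $u\in U$ to some $w\in W$ and carries a map $\pi_f:[L]\to[L]$. It is satisfied when $\pi_f$ sends the label of $u$ to the label of $w$.

We use the following consequence of the PCP theorem and parallel repetition [1, 21, 10]. For $0<\varepsilon\le1/2$, one can construct from $\varphi$, in time $M^{O(\log(1/\varepsilon))}$, a label cover instance with $L=(1/\varepsilon)^{O(1)}$ in which all variables of $W$ lie in equally many constraints. If $\varphi$ is satisfiable, some labelling satisfies every constraint. Otherwise no labelling satisfies more than an $\varepsilon$ fraction of them.

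**Lemma 1.** *In time $M^{t^{O(t)}}$ one can construct an integer $m=O(t^4)$ and a hypergraph $H$, whose edges are sequences of $tm$ not necessarily distinct vertices, with the following properties.*

*(i) If $\varphi$ is satisfiable, some map $\sigma:V(H)\to[t]$ takes each value at most $4m$ times along each edge.*

*(ii) Otherwise, every map from $V(H)$ to a set of size at most $q$ is constant on some edge.*

*Proof.* Take the label cover instance with $\varepsilon=q^{-2}t^{-10}$, so that $L=t^{O(t)}$. Put $m=\lceil t^2\ln(Lt)\rceil$. The vertices of $H$ are the pairs $(u,x)$ with $u\in U$ and $x\in[t]^L$.

A *candidate* consists of a variable $w\in W$, constraints $f_1,\dots,f_t$ joining $w$ to $u_1,\dots,u_t$ (repetitions allowed), and points $x^{i,p}\in[t]^L$ for $i\in[t]$ and $p\in[m]$. Call it *balanced* if, for all labels $a_1,\dots,a_t$ with $\pi_{f_1}(a_1)=\dots=\pi_{f_t}(a_t)$, no value occurs more than $4m$ times among the $tm$ coordinates $x^{i,p}_{a_i}$. Each balanced candidate gives the edge formed by the vertices $(u_i,x^{i,p})$. Exhaustive enumeration takes the stated time.

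If a labelling $\ell$ satisfies all constraints, then $\sigma(u,x)=x_{\ell(u)}$ proves (i).

Now suppose that $\varphi$ is unsatisfiable, and take a map on $V(H)$ with at most $q$ values. For each $u$, let $\gamma(u)$ be its most frequent value on the vertices $(u,x)$, and let $A_u\subseteq[t]^L$ be the set of points where that value is taken. Thus $|A_u|\ge t^L/q$. Define the list
$$\Lambda_u=\{a\in[L]:\ \Pr_{x\in A_u}[x_a=\alpha]>2/t\ \text{ for some }\alpha\in[t]\}.$$

Take $x$ uniform in $A_u$. By subadditivity of entropy, the Kullback–Leibler divergences of its coordinates from the uniform distribution sum to at most $\ln q$. By Pinsker's inequality, each $a\in\Lambda_u$ contributes at least $2/t^2$. Hence $|\Lambda_u|\le t^4$.

Next, draw $m$ independent uniform points of $A_u$. Fix $a\notin\Lambda_u$ and $\alpha\in[t]$. By Hoeffding's inequality, the probability that more than $3m/t$ of the points have $x_a=\alpha$ is at most $e^{-2m/t^2}\le(Lt)^{-2}$. We may therefore fix a *sample* of $m$ points of $A_u$ in which, in each coordinate outside $\Lambda_u$, every value occurs at most $3m/t$ times.

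Say that constraints $f,f'$, joining $w$ to $u$ and $u'$, *clash* if $\pi_f(\Lambda_u)\cap\pi_{f'}(\Lambda_{u'})\ne\emptyset$. Let $\rho$ be the probability of a clash for a uniform $w$ and two independent uniform constraints at $w$. Consider the following random labelling.

- Each $u$ receives a uniform member of $\Lambda_u$.
- Each $w$ independently picks a uniform constraint $f'$, joining it to $u'$ say, and a uniform $a'\in\Lambda_{u'}$. It receives the label $\pi_{f'}(a')$.

Use any label when a list is empty. The expected fraction of satisfied constraints is at least $\rho/t^8$, so $\rho\le t^8\varepsilon=q^{-2}t^{-2}$.

Fix $w$ whose own clash probability is at most $q^{-2}t^{-2}$. At least a $1/q$ fraction of the constraints at $w$ lead to variables $u$ with a common value $\gamma(u)$. Two independent uniform constraints from this subset clash with probability at most $t^{-2}$. By the union bound, the subset contains $f_1,\dots,f_t$ (possibly with repetitions) such that $f_i$ and $f_j$ do not clash for $i\ne j$.

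Form the candidate from these constraints and the samples of their variables $u_1,\dots,u_t$. If $a_1,\dots,a_t$ have a common image, then $a_i\in\Lambda_{u_i}$ for at most one $i$. So each value occurs at most $m+(t-1)\cdot 3m/t\le4m$ times, and the candidate is balanced. The given map is constant on the resulting edge. □

### 2.2 Towers and Clients

Let $I$ be an instance and $g$ a positive integer. Choose a root node of $I$. Extend each task $i$ by a new pendant edge of capacity $d_i$, whose new end we call the *tip* of $i$. The feasible sets do not change.

The *tower* of height $g$ has $g$ layers. The first layer is one copy of the extended instance. Each subsequent layer has a fresh copy for every tip of the previous layer, with its root identified with that tip. The tips of the last layer are called *probes*. The copies are edge-disjoint, so the tower needs exactly $\chi(I)$ colours.

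Given a colouring, a probe *sees* a colour if the path to it from the root of the tower contains the pendant edge of a task of that colour.

**Lemma 2.** *If $\chi(I)\ge g$, then in every colouring of the tower some probe sees at least $g$ colours.*

*Proof.* Descend one layer at a time. The current copy uses at least $g$ colours, and fewer than $g$ have been selected so far. Select a task of a new colour and move to its tip. □

We now define a new instance $I'$ from $I$, $g$ and $H$.

1. Take a tower $T_v$ of height $g$ for each $v\in V(H)$, and identify all their roots into one node $o$.
2. For each edge $(v_1,\dots,v_{tm})$ of $H$, and each choice of probes $z_p\in T_{v_p}$ for $p=1,\dots,tm$, add a leaf called a *client*. Join it to $o$ by an edge of capacity $4m$. Add $tm$ *new tasks* of demand 1, the $p$th running from the client to $z_p$.
3. Multiply all capacities and all old demands in the towers by an integer exceeding the number of new tasks.

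**Lemma 3.** *If $\varphi$ is satisfiable, then $\chi(I')\le\max\{t,\chi(I)+1\}$. If $\varphi$ is unsatisfiable, $\chi(I)\ge g$ and $g+t/4\le t^2$, then $\chi(I')\ge g+t/4$.*

*Proof.* Suppose that $\varphi$ is satisfiable, and take $\sigma$ from Lemma 1. Give colour $\sigma(v)$ to every new task entering $T_v$. Colour the old tasks of $T_v$ with $\chi(I)$ colours other than $\sigma(v)$. By Step 3, the new tasks fit in the tower. By Lemma 1(i), they fit on the client edges.

Now suppose that $\varphi$ is unsatisfiable and that $I'$ is coloured from a palette of $g+t/4-1$ colours. By Lemma 2, each tower $T_v$ has a probe $z(v)$ that sees $g$ colours. Let $\Phi(v)$ be the set of the remaining $t/4-1$ colours. A new task ending at $z(v)$ must take a colour in $\Phi(v)$, because in each other colour an edge of its path is already full.

The map $\Phi$ has at most $(t^2)^{t/4}\le q$ values, so it is constant on some edge $(v_1,\dots,v_{tm})$ of $H$. Consider the client for this edge and the probes $z(v_p)$. Its $tm$ tasks use at most $t/4-1$ colours, each at most $4m$ times. This is impossible. □

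*Proof of Theorem 1.* Let $I_0$ consist of one task on one edge. For $0\le j<t$, let $I_{j+1}=I_j'$, using towers of height $g=1+jt/4$. By Lemma 3 and induction, $\chi(I_t)\le2t$ if $\varphi$ is satisfiable, and $\chi(I_t)\ge1+t^2/4$ otherwise.

Let $|I|$ denote the number of nodes plus the number of tasks, and let $|H|$ be the size of $H$. A tower has size at most $2|I|^{g+1}$ and at most $|I|^g$ probes. Since $g\le t^2$ and $tm=O(t^5)$,
$$\log|I_{j+1}|\le\log|H|+O(t^7)\log|I_j|.$$
Hence $\log|I_t|\le t^{O(t)}\log M$. All demands and capacities have $O(t\log|I_t|)$ bits, and the time bound follows. □

**Corollary 1.** *Unless* P = NP, *demand colouring on trees has no polynomial-time constant-factor approximation. Moreover, there is a constant $\delta>0$ such that, unless* NP $\subseteq$ DTIME$(n^{O(\log n)})$, *it has no polynomial-time approximation with factor $\delta\log\log n/\log\log\log n$.*

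*Proof.* The gap in Theorem 1 exceeds $t/8$, and for fixed $t$ the reduction is polynomial. For the second claim, choose $t=\Theta(\log\log M/\log\log\log M)$ small enough that the reduction takes time at most $M^{\log M}$. Pad the instance with tasks on separate new edges until $n=\lceil M^{\log M}\rceil$. Then $\log\log n=\Theta(\log\log M)$, so the gap is $\Omega(\log\log n/\log\log\log n)$. □

## 3 A Linear Programming Relaxation

We call an edge $e\in P_i$ *critical* for task $i$ if $d_i>c_e/8$. For distinct nodes $u,v$, let $[u,v]$ be the path between them.

The *chain* $C(u,v)$ consists of the tasks that contain $u$ and have a critical edge on $[u,v]$. We order it by increasing distance from $u$ of a task's farthest critical edge on $[u,v]$, breaking ties in a fixed way. Observe that if $j$ follows $i$ in the chain, then $j$ uses every edge of $[u,v]$ that is critical for $i$.

Set $\kappa=72$ and write $z^+=\max\{z,0\}$. For a positive integer $k$, the system LP$(k)$ has a variable $y_{ij}\ge0$ for each ordered pair of distinct tasks, and the following constraints.

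$$d(N(e))\le k\,c_e\qquad\text{for all edges } e,\tag{1}$$

$$\sum_{j\in N(e)\setminus\{i\}}d_j\,y_{ij}\le c_e-d_i\qquad\text{for all } i \text{ and all } e\in P_i,\tag{2}$$

$$\sum_{i\in C(u,v)}\Big(2\kappa-\sum_{j\text{ after }i\text{ in }C(u,v)}y_{ij}\Big)^{+}\le\kappa(2\kappa+1)\,k\qquad\text{for all } u\ne v.\tag{3}$$

With one auxiliary variable for each positive part, this is a linear system of polynomial size.

**Lemma 4.** *The system* LP$(\chi(I))$ *is feasible.*

*Proof.* Take an optimal colouring. Set $y_{ij}=1$ if $i$ and $j$ have the same colour, and $y_{ij}=0$ otherwise. Constraints (1) and (2) are immediate. In a chain, the members of any one colour have $0,1,2,\dots$ successors of that colour. They therefore contribute at most $2\kappa+(2\kappa-1)+\dots+1=\kappa(2\kappa+1)$ to (3). □

From now on, fix $k$ and a solution $y$ of LP$(k)$, and put
$$h=(4\kappa+2)k=290k.$$

### 3.1 Blocking

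Task $i$ *blocks* a path $R$ if some edge $e$ of $R$ is critical for $i$ and satisfies
$$\sum\{\,y_{ij}:\ j\in N(e)\setminus\{i\},\ j\text{ has a critical edge on }R\,\}<\kappa.\tag{4}$$
We call $e$ a *witness*. Two distinct tasks *conflict* if one of them blocks the path of the other. In particular, conflicting tasks share an edge.

The idea is as follows. If (4) fails, then $y$ lets $i$ share $e$ with many tasks that have critical edges on $R$. The room that these tasks occupy on $e$ can instead be given to tasks routed along $R$. Lemma 7 makes this precise.

**Lemma 5.** *(a) If $i$ blocks $R$ with witness $e$, then it blocks every subpath of $R$ containing $e$, with the same witness.*

*(b) For any path $R$ and any node $z$, at most $h$ tasks contain $z$ and block $R$.*

*Proof.* Part (a) holds because shortening $R$ only removes terms from (4).

For (b), let $u$ be the node of $R$ nearest to $z$. A task that contains $z$ and blocks $R$ also contains $u$. By (a), it blocks $[u,v]$ for one of the two ends $v$ of $R$.

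So let $i$ contain $u$ and block $[u,v]$ with witness $e$. Then $i\in C(u,v)$. Every later task of this chain uses $e$ and has a critical edge on $[u,v]$, so it appears in the sum (4) for $[u,v]$. Thus $i$ contributes more than $\kappa$ to the left side of (3). There are at most $(2\kappa+1)k$ such tasks for each end $v$. □

### 3.2 A Sufficient Condition for Feasibility

Call a graph *$D$-light* if its edges can be oriented with every out-degree at most $D$. Every subgraph of such a graph has a vertex of degree at most $2D$. It can therefore be properly coloured with $2D+1$ colours by repeatedly removing a vertex of minimum degree.

**Lemma 6.** *One can construct in polynomial time a $16k$-light graph $G_0$ on the tasks with the following property. If $S$ is stable in $G_0$ and $S\cap N(e)\neq\emptyset$, then*
$$d(S\cap N(e))\le \tfrac12c_e+4\max\{d_i:i\in S\cap N(e)\}.$$

*Proof.* Root $T$. Say that task $i$ has *scale* $s$ if $2^{s-1}<d_i\le2^s$. For each scale and each edge $e$, working upwards from the leaves, we partition the tasks of that scale in $N(e)$ into *bins* of size at most $8k$.

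Let $w$ be the lower end of $e$. Begin with the bins of the child edges of $w$, restricted to the tasks that use $e$ and with empty bins discarded. Add a singleton bin for each task of this scale in $N(e)$ that ends at $w$. Then repeatedly merge any two bins whose total size is at most $8k$. If $n_s(e)$ tasks of scale $s$ use $e$, at most $\max\{1,n_s(e)/4k\}$ bins remain.

Two tasks are adjacent in $G_0$ if they share a bin at some edge. They then continue to share a bin at the edges above it, for as long as both use those edges. The last such edge is, for one of the two tasks, incident to the highest node of its path. Orient the adjacency away from that task. A path has at most two edges at its highest node, so every out-degree is at most $16k$.

A stable set $S$ has at most one task in each bin. Let $s^*$ be the largest scale in $S\cap N(e)$. Then
$$d(S\cap N(e))\le\sum_{s\le s^*}2^s\Big(1+\frac{n_s(e)}{4k}\Big)\le2^{s^*+1}+\frac{2\,d(N(e))}{4k}.$$
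The claim follows from (1). □

**Lemma 7.** *If $S$ is stable in $G_0$ and no two of its tasks conflict, then $S$ is feasible.*

*Proof.* By Lemma 6, the load of $S$ on any edge $e$ is at most $\frac92c_e$. It is at most $c_e$ if $e$ is critical for no member of $S$.

So suppose that $e$ is critical for $i\in S$, and put $S'=(S\cap N(e))\setminus\{i\}$. For $j\in N(e)\setminus\{i\}$, let $S_j$ be the set of tasks in $S'$ whose paths contain a critical edge of $j$.

A task in $S_j$ contains both $e$ and a critical edge of $j$, and hence the part of $P_j$ between them. It therefore uses one of at most two edges: the critical edges of $j$ nearest to $e$ in the two directions along $P_j$ (or $e$ itself, if $e$ is critical for $j$). On each such edge $e'$, the load of $S$ is at most $\frac92c_{e'}<36d_j$. Hence $d(S_j)\le72d_j=\kappa d_j$.

For each $g\in S'$, task $i$ does not block $P_g$, so $\sum_{j:\,g\in S_j}y_{ij}\ge\kappa$. Multiply by $d_g$, sum over $g$, and apply (2):
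$$\kappa\,d(S')\le\sum_{j\in N(e)\setminus\{i\}}y_{ij}\,d(S_j)\le\kappa\sum_{j\in N(e)\setminus\{i\}}y_{ij}\,d_j\le\kappa\,(c_e-d_i).$$
Thus $d(S\cap N(e))\le c_e$. □

## 4 A Linear Programming based Algorithm

It remains to colour the conflicts. We partition the tasks into $O(\log\log n)$ groups, each inducing an $O(h)$-light conflict graph. The only facts about blocking that we use are Lemma 5 and the fact that a witness lies on the blocking task's path.

### 4.1 Regions

Let $X$ be a set of *marked* nodes. Cutting $T$ at these nodes partitions its edges into subtrees, which we call *regions*. The marked nodes of a region $B$ are leaves of $B$ and form its *boundary* $\partial B$. Its other nodes are *inner*.

We only use sets $X$ for which every region has at most two boundary nodes. If a region has two, the path between them is its *spine*. A task is *crossing* if its path contains a marked node. Otherwise it lies *inside* a unique region.

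Two observations will be used repeatedly. Let $P$ be a path that uses an edge of a region $B$.

**(R1)** If $P$ contains a marked node, then it contains a boundary node of $B$.

**(R2)** Either $P\cap B$ is the spine of $B$, or $P$ has an end at an inner node of $B$.

To *split* a region at an inner node $v$, we mark $v$. If the region has a spine, we also mark the node of the spine nearest to $v$. Each new region again has at most two boundary nodes, and at most three of the new regions have spines.

### 4.2 Reducing the Number of Tasks

The next lemma cuts a region into much smaller ones. The crossing tasks that block a spine are the troublesome ones. We arrange that there are few of them in total, and that only $O(h)$ of them end in any one region.

**Lemma 8.** *Let $J$ be a set of $\nu\ge1$ tasks inside a region $B$. In polynomial time one can split $B$ repeatedly, and find a set $\Pi$ of crossing tasks of $J$, such that:*

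*(a) every crossing task of $J$ that blocks the spine of a resulting region belongs to $\Pi$;*

*(b) $|\Pi|\le6\sqrt{\nu h}$, and at most $26\sqrt{\nu h}$ tasks of $J$ lie inside any one resulting region;*

*(c) for each resulting region, at most $26h$ tasks of $\Pi$ have an end at one of its inner nodes.*

*Proof.* Begin with $\Pi=\emptyset$. Each task of $J$ places weight $\sqrt{h/\nu}$ on one of its ends. Whenever a task joins $\Pi$, it places a further unit of weight on each of its ends. The weight of a region is the total weight on its inner nodes.

While some region has weight $W>26h$, do the following. Its inner nodes induce a tree, so we may split it at an inner node whose removal leaves components of weight at most $W/2$. Then add to $\Pi$ all crossing tasks of $J$ that block a new spine. By (R1) and Lemma 5(b), at most $2h$ crossing tasks block any one spine. So a step adds at most $6h$ tasks to $\Pi$, and at most $12h$ weight.

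Consider the potential
$$\Psi=\sum_{B'}\big(\text{weight of }B'-13h\big)^+,$$
summed over the current regions. Before the new weight is added, a split lowers $\Psi$ by at least $13h$. Indeed:

- if no new region has weight above $13h$, the drop is $W-13h$;
- if exactly one does, the drop is at least $W/2$;
- if two or more do, the drop is at least $13h$.

Each complete step therefore lowers $\Psi$ by at least $h$. Initially $\Psi\le\sqrt{\nu h}$, so there are at most $\sqrt{\nu/h}$ steps. This bounds $|\Pi|$. At termination every region has weight at most $26h$, which gives the rest of (b), and (c).

For (a), a crossing task that blocks the spine of a final region contains a boundary node of that region, by (R1). So it was already crossing when the region was created, and it was in $\Pi$ from then on. □

Given the outcome of Lemma 8, we partition $J$ as follows.

- $\Pi$ is as in the lemma.
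- $A$ consists of the remaining crossing tasks.
- $D$ consists of the tasks that lie inside a resulting region and block its spine.
- For each resulting region $B'$, the set $J_{B'}$ consists of the tasks inside $B'$ that are not in $D$.

**Lemma 9.** *The conflict graph is $4h$-light on $A$ and $h$-light on $D$. Moreover, suppose that $i\in\Pi$ conflicts with $j\in J_{B'}$. Then either $i$ has an end at an inner node of $B'$, or $i$ blocks $P_j$ and contains a boundary node of $B'$.*

*Proof.* Suppose that $i\in A$ blocks $P_j$, with a witness in the region $B''$. By Lemma 5(a), $i$ blocks $P_j\cap B''$. This path is not a spine, since $i\notin\Pi$. By (R2), $P_j$ has an end at an inner node of $B''$, which leaves at most two choices of $B''$ for a given $j$. By (R1), $i$ contains a boundary node of $B''$. So Lemma 5(b) shows that at most $4h$ tasks of $A$ block $P_j$. Orient each conflict from a blocked task to its blocker.

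By Lemma 5(b), every node lies on at most $h$ tasks of $D$, since all those containing it block the same spine. Root $T$. Of two intersecting paths, one has its highest node on the other. Orient their conflict away from the former. Every out-degree is then at most $h$.

Finally, let $i\in\Pi$ and $j\in J_{B'}$. If $i$ blocks $P_j$, then $i$ contains a boundary node of $B'$ by (R1). If $j$ blocks $P_i$, then it blocks $P_i\cap B'$. This is not the spine, because $j\notin D$. So $i$ has an end at an inner node of $B'$, by (R2). □

### 4.3 Forming the Groups

We now recurse on $\Pi$ and on the sets $J_{B'}$. Giving these two kinds of subproblem separate groups would double the number of groups at each level, for a total of order $\log n$. Lemma 9 allows them to share groups.

Assume $n\ge4$, and let $\tau=\lceil\log_2\log_2n\rceil$.

**Lemma 10.** *In polynomial time, the tasks can be partitioned into $28\tau+2$ groups, on each of which the conflict graph is $1355h$-light.*

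*Proof.* We describe a recursive procedure Assign$(J,B,F,\Gamma)$. Here $J$ is a set of tasks inside the region $B$, $F$ is a set of tasks already placed in groups, and $\Gamma$ is a set of forbidden groups. The first call has all the tasks, $B=T$, no marked nodes, and $F=\Gamma=\emptyset$. Marks made by a call are local to it: each call starts with only $\partial B$ marked. Calls with $J=\emptyset$ are omitted.

1. Choose two groups outside $\Gamma$, each containing at most $h$ tasks of $F$.
2. If $|J|\le1352h$, place $J$ in the first group and return.
3. Otherwise apply Lemma 8. Place $A$ in the first group and $D$ in the second. Let $\Gamma'$ be $\Gamma$ together with these two groups.
4. Call Assign$(\Pi,B,F,\Gamma')$.
5. For each resulting region $B'$, call Assign$(J_{B'},B',F\cup F_{B'},\Gamma')$, where $F_{B'}$ is the set of tasks of $\Pi$ with an end at an inner node of $B'$.

*The procedure is well defined.* Put $\rho=|J|/(676h)$. By Lemma 8(b), each child call has parameter at most $\sqrt\rho$. A call with $\rho\le2$ has no children, so the depth of the recursion is at most $\tau$. Calls at the same depth have disjoint sets $J$, so the running time is polynomial.

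At depth $r$ we have $|\Gamma|\le2r$ and, by Lemma 8(c), $|F|\le26hr$. At most $28r\le28\tau$ groups are thus unavailable, and Step 1 succeeds.

*An invariant.* We claim that the following holds at the start of each call.

> Suppose that $i$ has already been placed in a group outside $\Gamma$, and that it conflicts with some $j\in J$. Then either $i\in F$, or $i$ blocks $P_j$ and contains a node of $\partial B$.

This is vacuous for the first call. It passes to the call in Step 4, since the only tasks placed in the meantime lie in groups of $\Gamma'$.

For a call in Step 5, take $j\in J_{B'}$ and a conflicting task $i$ already placed in a group outside $\Gamma'$. Then $i\notin A\cup D$. Nor does $i$ belong to another set $J_{B''}$, since it shares an edge with $j$. If $i\in\Pi$, the claim is Lemma 9. Otherwise $i$ was placed before the parent call began. In that case either $i\in F$, or $i$ blocks $P_j$ and contains a node of $\partial B$. In the latter case $i$ also contains a node of $\partial B'$, by (R1). This proves the invariant.

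*The orientation.* Consider the conflicts within one group. If the two tasks were placed by different calls, orient the conflict from the later task to the earlier. Let $j$ be placed by Assign$(J,B,F,\Gamma)$. By the invariant, its earlier neighbours in its group are of two kinds:

- members of $F$, of which there are at most $h$ by Step 1;
- tasks that block $P_j$ and contain a node of $\partial B$, of which there are at most $2h$ by Lemma 5(b).

Conflicts between tasks placed in the same group by the same call can be oriented with out-degree at most $1352h$. This is trivial in Step 2, and follows from Lemma 9 in Step 3. The total out-degree is at most $1355h$. □

**Theorem 2.** *There is a deterministic polynomial-time algorithm that colours any instance $I$ on a tree, with $n\ge4$ tasks and arbitrary demands and capacities, using $O(\chi(I)\log\log n)$ colours.*

*Proof.* Find the least $k\in\{1,\dots,n\}$ for which LP$(k)$ is feasible, together with a solution $y$. By Lemma 4, $k\le\chi(I)$. Construct $G_0$ by Lemma 6 and the groups by Lemma 10.

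On each group, the union of $G_0$ and the conflict graph is $(1355h+16k)$-light. Colour it properly with $2(1355h+16k)+1=O(k)$ colours, using a separate palette for each group. Every colour class is feasible by Lemma 7. The total number of colours is $O(k\tau)$. □

We have not tried to optimise the constants. It remains open whether the factor $\log\log\log n$ between Corollary 1 and Theorem 2 can be removed.
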